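# No design order removes the logarithm from worst-case low rank matrix recovery with orthonormal bases

Claude

*Autonomous unpublished manuscript*

**Abstract**—A spherical $t$-design with basis structure is a finite family of orthonormal bases whose vectors together form a $t$-design. Kueng proposed recovering hermitian $n\times n$ matrices of rank $r$ by nuclear norm minimization from bases sampled from such a family, at a rate that improves with $t$. For large $n$, every $r\le n/\log^{32}n$ and every $t$, we construct such a design for which $c\,r\log(n/r)$ sampled bases fail. With high probability, a fixed rank-$r$ density operator gives the same data as a density operator, of unrestricted rank, with orthogonal support. The constant $c$ is absolute, and the failure persists for a random basis whose vectors are exactly uniformly distributed. We also show that $Cr\log n$ bases suffice for each fixed matrix and every design of order at least three. For $r\le n^{1-\varepsilon}$, the worst-case number of bases is therefore of order $r\log n$, whatever the order $t\ge3$.

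**Index Terms**—Low rank matrix recovery, spherical designs, quantum state tomography, joint mixability

## I. INTRODUCTION

### A. Recovery from rank-one measurements

Let $X$ be a hermitian $n\times n$ matrix of rank $r$. Given the numbers $\langle a_k,Xa_k\rangle$ for $k=1,\dots,m$, one can try to find $X$ as the matrix of smallest nuclear norm that explains them. For independent vectors $a_k$, the optimal rate $m=Crn$ is known to be attainable. Kueng, Rauhut and Terstiege [2] proved this for Gaussian vectors, and needed an additional factor $\log n$ for vectors drawn from a 4-design. Huang and Li [3] recently removed that factor. Four moments are thus as good as full randomness when the vectors are sampled one at a time.

### B. Measuring entire bases

A projective quantum measurement supplies $n$ such numbers at once, one for each vector of an orthonormal basis. From $L$ bases $b_{l,1},\dots,b_{l,n}$ one obtains

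$$y_{l,i}=\langle b_{l,i},Xb_{l,i}\rangle,\qquad 1\le l\le L,\quad 1\le i\le n,\tag{1}$$

and the convex program becomes

$$\min_{Z=Z^*}\|Z\|_*\quad\text{subject to}\quad\langle b_{l,i},Zb_{l,i}\rangle=y_{l,i}\ \text{ for all } l,i.\tag{2}$$

For $r=1$, a constant number of Haar-random bases suffices [4].

Kueng [1] introduced designs with basis structure to derandomize this scheme. His Theorem 2 announces that $L=Ctn^{2/t}r\log^2n$ bases from a design of order $t\ge3$ recover a fixed $X$. (We include the factor $r$ that a parameter count requires.) He conjectured that order three or four already gives the optimal rate up to logarithmic factors.

The closest lower bounds that we know concern particular ensembles and rank one. Gross, Krahmer and Kueng [5] showed that coded diffraction patterns with random erasures need $\Omega(\log n)$ masks, and this was matched in [6]. Yang, Xiao and Zhu [7, Proposition 10] showed that $\log_2n+1$ stabilizer bases are needed to distinguish all pure states. Neither result says what happens at high design order.

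## II. THE OPTIMAL NUMBER OF BASES

**Definition 1** (Order of a random basis). A random orthonormal basis of $\mathbb C^n$ has *order $t$* if a uniformly chosen element of it has the same first $2t$ moments as a uniformly distributed unit vector. It has *order $\infty$* if that element is uniformly distributed. A *$t$-design with basis structure* is a finite list of bases, repetitions allowed, whose uniformly chosen member has order $t$.

The results of [3] and [4] suggest a question.

> Is there an order $t$, possibly growing with $n$, at which every design with basis structure allows recovery from $O(r)$ bases?

Our main result says that there is none.

**Theorem 2** (A lower bound at every order). *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $1\le r\le n/\log^{32}n$, and put $\rho=\frac1r\sum_{k\le r}e_ke_k^*$. There is a random basis of order $\infty$ such that, for*

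$$L\le c\,r\log(n/r)$$

*independent copies, the following holds with probability at least $1-n^{-c}$. Some positive semidefinite $\sigma$ with $\operatorname{tr}\sigma=1$ and $\sigma\rho=0$ gives the same data (1) as $\rho$. In particular, $\rho$ is not the unique solution of (2).*

*For every finite $t$, the same statement holds for bases drawn independently and uniformly from a suitable $t$-design with basis structure.*

The following guarantee shows that the bound is sharp. It also confirms the conjecture of [1] for a fixed matrix.

**Theorem 3** (A matching guarantee). *Let $n\ge2$, let $X$ be a fixed hermitian matrix of rank $r$, and let $0<\delta<1$. Measure $L\ge Cr\log(n/\delta)$ independent copies of a random basis of order $3$, where $C$ is absolute. With probability at least $1-\delta$, the matrix $X$ is the unique solution of (2).*

Fix $\varepsilon>0$, and let $n$ be large and $r\le n^{1-\varepsilon}$. Consider the least $L$ that gives success probability $1/2$ for every $t$-design with basis structure and every fixed $X$ of rank $r$. By the two theorems, it lies between $c\varepsilon r\log n$ and $Cr\log n$ for all $t\ge3$ simultaneously. So the factor $tn^{2/t}$ and one logarithm can be deleted from the rate of [1], and the other logarithm cannot.

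The failure is caused solely by the grouping of vectors into bases. For $t\ge4$, a total of $Crn$ vectors drawn independently from the very same design recover all rank-$r$ matrices [3]. Moreover, a basis of order $\infty$ almost surely detects any fixed nonzero hermitian matrix. Theorem 2 therefore cannot come from a fixed direction that all sampled bases happen to miss.

Instead, we divide each basis into a few cells on which the moduli of many coordinates are constant. Each coordinate has the correct distribution in every cell. Its joint distribution across the cells remains free, and we use this freedom to let it imitate the data of $\rho$.

Theorem 2 has a definite scope. The design depends on $r$, and we do not bound its size. The matrix $\sigma$ depends on the sampled bases and may have rank larger than $r$, so rank-constrained nonconvex recovery is not excluded. We claim no lower bound for orbits of *unitary* designs, which also constrain joint moments of different basis vectors.

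## III. CONSEQUENCE: QUANTUM STATE TOMOGRAPHY

When $X$ is a density operator, the data (1) are the outcome probabilities of $L$ projective measurements. Density operators with orthogonal supports satisfy $\|\rho-\sigma\|_*=2$. The triangle inequality gives the following.

**Corollary 4** (Orthogonal states with identical statistics). *In the setting of Theorem 2, with probability at least $1-n^{-c}$, every estimator based on the sampled bases and their exact outcome probabilities has nuclear norm error at least $1$ on $\rho$ or on $\sigma$.*

Repeating the measurements does not help. No number of repetitions can certify that the prepared state has any overlap with $\rho$. This includes the pure case $r=1$, where a constant number of Haar-random bases would determine the state.

## IV. CONSTRUCTION OF THE RANDOM BASIS

### A. Conventions

In Sections IV and V, $n$ is sufficiently large, $r\le n/\log^{32}n$, and $c,C$ are positive absolute constants that may change from line to line. Put

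$$B=\log^2n,\qquad K=2\lceil\log^3n\rceil,\qquad d=\lfloor n/K\rfloor,\qquad\eta=2B/\sqrt n.$$

Note that $\eta^2\le1/r$, and that $e^{-cB}$ is smaller than every fixed power of $1/n$.

Split the row indices $1,\dots,n$ into $K$ *cells* of sizes $n_\omega\in\{\lfloor n/K\rfloor,\lceil n/K\rceil\}$. Put $p_\omega=n_\omega/n$, so that $\frac12\le Kp_\omega\le2$. Call $x\in\mathbb R^K$ *balanced* if $\sum_\omega p_\omega x_\omega=1$.

Let $\zeta_\omega$ be a primitive $n_\omega$-th root of unity. For balanced $x\ge0$ and $1\le j\le d$, let $\operatorname{col}_j(x)\in\mathbb C^n$ have the entry

$$\sqrt{x_\omega/n}\;\zeta_\omega^{jk}$$

in the $k$-th row of cell $\omega$. This is a unit vector. For $j\ne j'$, the vectors $\operatorname{col}_j(x)$ and $\operatorname{col}_{j'}(x')$ are orthogonal within every cell, whatever $x$ and $x'$ are.

Let $h(s)=s-1-\log s$. If $b$ is a uniform unit vector in $\mathbb C^m$ and $\Pi$ is a projector of rank $q$, then $\xi=\frac mq\|\Pi b\|^2$ has mean one and satisfies, for $s\ge1$,

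$$\operatorname{Var}\xi\le\frac1q,\qquad\Pr\big(qh(\xi)\ge s\big)\le2e^{-s},\qquad\Pr\Big(|\xi-1|\ge\frac s{\sqrt q}\Big)\le2e^{-s/4}.\tag{3}$$

Indeed, multiplying $\xi$ by an independent $\mathrm{Gamma}(m)/m$ variable gives a $\mathrm{Gamma}(q)/q$ variable. Jensen's inequality transfers the Gamma variance and Chernoff bounds to $\xi$. For the last bound use $h(s)\ge\frac14\min(|s-1|,|s-1|^2)$.

Since $\|\Pi b\|^2$ has law $\mathrm{Beta}(q,m-q)$, Stirling's formula also shows that, for $q\le m/2$, the density of $\xi$ is at least $c\sqrt q$ on the interval $|\xi-1|\le1/(2\sqrt q)$.

### B. Couplings with a constant sum

Normalizing a column requires a coupling of given distributions with a constant sum. This is called *joint mixability* [8]. The idea of absorbing a bounded error with uniform variables comes from [9]. We prove the version that we need.

**Lemma 5** (Mixing). *Let $F_1,\dots,F_K$ be laws with means $\mu_\omega$, each supported in an interval of length $Aw$, where $A\ge1$. Suppose that*

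$$F_\omega\ge\epsilon\,\mathrm{Unif}[\mu_\omega-w,\mu_\omega+w]\quad\text{for all }\omega,\qquad K\ge72A/\epsilon.$$

*Then there is a random vector $x$ with marginals $F_\omega$ and $\sum_\omega p_\omega(x_\omega-\mu_\omega)=0$ almost surely.*

*Proof.* Pass to the variables $2Kp_\omega(x_\omega-\mu_\omega)/w$. Their laws are centered, are supported in intervals of length $4A$, and dominate $\frac\epsilon4\mathrm{Unif}[-1,1]$. We must couple them with sum zero.

Choose an even integer $k\in[4A+2,4A+4]$, and put $\tau=(2k+2)/K\le\epsilon/4$. Write each law as $\tau\,\mathrm{Unif}[-1,1]+(1-\tau)F'_\omega$, with $F'_\omega$ centered. Choose a uniformly random set of $2k+2$ indices. These indices will receive uniform variables, and the others will receive the laws $F'_\omega$. The rest of the argument is conditional on this set.

Introduce the variables with laws $F'_\omega$ one at a time, each coupled in the opposite order to the sum of its predecessors. The sum of an increasing and a decreasing function oscillates by at most the larger of their two oscillations. Hence the final sum, which we call $-Z$, is centered and satisfies $|Z|\le4A$.

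Take $Y_1$ uniform on $[-1,1]$ and independent of $Z$. Define $Y_2\in[-1,1)$ by $Y_2\equiv Z-Y_1\pmod2$. Then $Y_2$ is uniform as well, and $N=Z-Y_1-Y_2$ is an even integer with $\mathbb EN=0$ and $|N|\le k$.

Given $N$, choose signs $s_1,\dots,s_k$ uniformly subject to $\sum_is_i=N$. Each sign has mean $\mathbb EN/k=0$. With independent $W_i$ uniform on $[-\frac12,\frac12]$, each of the $2k$ variables $s_i/2\pm W_i$ is uniform on $[-1,1]$. Together with $Y_1$ and $Y_2$, they sum to $Z$. ∎

### C. The pattern of the target

Let $g_1,\dots,g_n$ be the rows of a Haar unitary, and let $\Pi$ project onto the first $r$ coordinates. Put $\xi_i=\frac nr\|\Pi g_i\|^2$ and

$$G=\Big\{\max_i|\xi_i-1|\le B/\sqrt r\Big\}.$$

By (3), $\Pr(G^c)\le e^{-cB}$. Let $F$ be the law of $\xi_1$ given $G$. It has mean one, because the $\xi_i$ are exchangeable and sum to $n$.

We need $K$ variables with law $F$ whose *largest* deviation from one is typically of order $1/\sqrt r$, with no loss in $K$.

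**Lemma 6** (A flat pattern). *There is a random balanced vector $z$, all of whose marginals equal $F$, such that $\Delta=\max_\omega h(z_\omega)$ satisfies $\mathbb Ee^{r\Delta/8}\le C$.*

*Proof.* Put $w=1/(2\sqrt r)$ and $\mathsf U=\mathrm{Unif}[1-w,1+w]$.

Given $g_1$, every other row is uniform on the unit sphere of $g_1^\perp$. The compression of $\Pi$ to that space lies between projectors of ranks $r-1$ and $r$. Thus (3) and a union bound give $\Pr(G\mid g_1)\ge\frac12$ whenever $|\xi_1-1|\le w$. By the density bound in Section IV-A, $F\ge2\epsilon\mathsf U$ for an absolute $\epsilon\in(0,\frac12)$.

Write $F=\epsilon\mathsf U+(1-\epsilon)F'$. Then $F'$ has mean one and

$$\epsilon\mathsf U\le F'\le4\,\mathrm{law}(\xi_1),\qquad\gamma:=\int(a-1)_+\,dF'(a)\ge\epsilon w/4.$$

We use the two-point decomposition familiar from Skorokhod embedding. Draw $a_-<1<a_+$ from the probability measure

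$$\gamma^{-1}(a_+-a_-)\,dF'(a_-)\,dF'(a_+).$$

Let $\nu$ be the law on $\{a_-,a_+\}$ with mean one. Direct integration shows that the average of $\nu$ is $F'$.

Given $a_\pm$, apply Lemma 5 to $K$ copies of $\epsilon\mathsf U+(1-\epsilon)\nu$, with $A=4B$. This is allowed because $K/B\to\infty$. The resulting vector $z$ is balanced, and its unconditional marginals are $F$.

Put $f=e^{rh/8}$. Since $rh\le1$ on the support of $\mathsf U$, the Cauchy–Schwarz inequality gives

$$\mathbb Ee^{r\Delta/8}\le e^{1/8}+\mathbb E\big[f(a_-)+f(a_+)\big]\le e^{1/8}+4\gamma^{-1}\|a-1\|_{L^2(F')}\|f\|_{L^2(F')}.$$

By (3), the two norms are at most $C/\sqrt r$ and $C$. ∎

### D. Patterns that imitate the target

The next lemma provides a coupling $P$ with prescribed marginals that can be reweighted cheaply to have mean $z$.

**Lemma 7** (Steering). *Let $z$ be balanced and positive, with $\Delta=\max_\omega h(z_\omega)\le B/100$. Let $F_1,\dots,F_K$ be laws on $[0,B]$ with densities at least $\frac14e^{-2s}$ at $s\in[0,B/8]$. Suppose that their means form a balanced vector $\mu$ with $\|\mu-\mathbf 1\|_\infty\le2\eta$. Then there are laws $Q\ll P$ on the balanced vectors in $[0,B]^K$ such that:*

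1. *$P$ has marginals $F_\omega$, and $Q$ has mean $z$;*
2. *$\int(dQ/dP)^2\,dP\le\exp\big(C(\Delta+1/r)\big)$;*
3. *$\mathbb E_Q\langle x-z,\phi\rangle^2\ge ce^{-7\Delta}\|\phi\|_2^2$ for all $\phi\perp p$.*

*Proof.* Pair the cells by a uniformly random perfect matching. On each pair place $(W,-W)$, with $W$ uniform on $[-\frac12,\frac12]$, independently for different pairs. Divide coordinate $\omega$ by $Kp_\omega$, and call the result $V$.

Then $V\perp p$ and $|V_\omega|\le1$, and each $V_\omega$ is centered with density at most $2$. Before the division the vector is exchangeable with sum zero. Hence, for $\phi\perp p$,

$$\operatorname{Var}\langle V,\phi\rangle\ge\frac1{12}\min_a\sum_\omega\Big(\frac{\phi_\omega}{Kp_\omega}-a\Big)^2\ge\frac{\|\phi\|_2^2}{48}.\tag{4}$$

Set

$$\theta=\min\big(1,\,8\|z-\mu\|_\infty+\eta\big),\qquad u=\mu+\frac{z-\mu}\theta,$$

$$D=1+\Delta,\qquad\beta=e^{-D-1},\qquad\alpha=e^{-5D-10}.$$

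The vector $u$ is balanced. If $\theta=1$ it equals $z$, and otherwise it lies in $[\frac34,\frac54]^K$. In both cases $h(u_\omega)\le D$, which implies $\beta\le u_\omega\le2D+2$.

Let $Q_0$ be the law of $u+\beta V$. Its marginals $Q_{0,\omega}$ are supported in $[0,2D+3]\subset[0,B/8]$ and have densities at most $2/\beta$. Since $2\alpha/\beta\le\frac18e^{-4D-6}$, we have $\alpha Q_{0,\omega}\le\frac12F_\omega$.

The laws $(F_\omega-\alpha Q_{0,\omega})/(1-\alpha)$ therefore have densities at least $\frac18e^{-4}$ on $[0,2]$. Their means form a balanced vector in $[\frac34,\frac54]^K$. Lemma 5, with $w=\frac12$ and $A=2B$, couples them by a law $P'$ on balanced vectors. Define

$$P=\alpha Q_0+(1-\alpha)P',\qquad Q=(1-\theta)P+\theta Q_0.$$

Claim 1 is immediate. Claim 3 follows from $Q\ge\alpha Q_0$ and (4).

For claim 2, the bound $dQ_0/dP\le1/\alpha$ gives

$$\int(dQ/dP)^2\,dP\le1+\theta^2/\alpha.$$

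If $\theta<1$, then $\|z-\mathbf 1\|_\infty\le\frac14$. In this case $1/\alpha\le C$ and $\theta^2\le C(\Delta+\eta^2)\le C(\Delta+1/r)$. If $\theta=1$, then $\|z-\mathbf 1\|_\infty\ge\frac1{10}$. In this case $\Delta\ge c$ and $\log(1+1/\alpha)\le C\Delta$. ∎

### E. Assembling the basis

We build a unitary matrix $U$ column by column. The procedure may *stop* at any stage. After that, each remaining column is drawn uniformly from the unit vectors orthogonal to its predecessors.

**Columns $1,\dots,r$.** Draw the first $r$ columns of a Haar unitary. If the event $G$ fails, keep them and stop. Otherwise discard them, draw $z$ from Lemma 6, and use $\operatorname{col}_1(z),\dots,\operatorname{col}_r(z)$. Then stop if $\Delta>B/100$.

**Column $j$, for $r<j\le d$.** Put

$$m=n-j+1,\qquad T_i=1-\sum_{k<j}|U_{ik}|^2.$$

Since the procedure has not stopped, $T_i$ is constant on each cell. Stop if $|nT_i/m-1|>\eta$ for some $i$.

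Otherwise draw a uniform unit vector $y$ orthogonal to the previous columns, and consider the event

$$G_j=\Big\{\max_in|y_i|^2\le B\Big\}.$$

If $G_j$ fails, keep $y$ and stop. If it holds, discard $y$. Let $F_\omega$ be the law of $n|y_i|^2$ given $G_j$ and the previous columns, averaged over the rows $i$ of cell $\omega$. Draw $x$ from the law $P$ of Lemma 7, and use $\operatorname{col}_j(x)$.

**Final step.** If column $d$ has been produced without stopping, call the procedure *complete* and stop. When all $n$ columns are present, multiply the first $r$ on the right by an independent Haar element of $U(r)$. Multiply each other column by an independent uniform phase. The rows of the resulting matrix form our basis.

All couplings above are given by explicit formulas and quantile functions, so they depend measurably on the earlier choices.

We must check the hypotheses of Lemma 7. Let $w_i$ be the projection of $e_i$ onto the complement of the previous columns. Then $\|w_i\|^2=T_i\ge\frac12$, and

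$$|y_i|^2\sim T_i\,\mathrm{Beta}(1,m-1).\tag{5}$$

So $n|y_i|^2$ has mean within $\eta$ of one, and density at least $\frac12e^{-2s}$ at $s\in[0,B]$. By (3), $\Pr(G_j^c)\le e^{-cB}$. Conditioning on $G_j$ thus changes the mean by at most $ne^{-cB}\le\eta$. The means of the $F_\omega$ are balanced because $\|y\|_2=1$.

Now condition on $n|y_i|^2=s\le B/8$. The component of $y$ along $w_i$ then has length at most $\frac12\sqrt{B/n}$. The remaining component is uniform on a sphere of radius at most one in a space of dimension $m-1$. By (3), all its coordinates have modulus at most $\frac12\sqrt{B/n}$ with probability at least $\frac12$. Hence $G_j$ has conditional probability at least $\frac12$, which gives the required density bound $\frac14e^{-2s}$.

**Proposition 8** (Properties of the basis). *The basis has order $\infty$. The procedure is complete with probability at least $1-e^{-cB}$.*

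*Proof.* Let $\iota$ be an independent uniform row index. We first show that

$$\Big(\sum_{k\le r}|U_{\iota k}|^2,\ |U_{\iota,r+1}|^2,\ \dots,\ |U_{\iota n}|^2\Big)\tag{6}$$

has the same law as for a uniform unit vector.

The first entry has the correct law. On $G$, we replaced the variables $\xi_i$ by variables with the same conditional law $F$.

For a later column $j$, condition on all earlier choices. If the procedure stops before $y$ is drawn, condition also on $\iota$ and use (5). Otherwise, condition only on the cell of $\iota$. This determines all earlier entries of (6), and the replacement on $G_j$ preserves the cell average of the laws (5).

In both cases, given the earlier entries of (6), the next entry has law $T_\iota\,\mathrm{Beta}(1,m-1)$. The last column takes the remaining mass. These are exactly the conditional laws for a uniform unit vector.

The final step preserves (6) and makes row $\iota$ invariant under $U(r)\times U(1)^{n-r}$. An invariant law is determined by the law of (6). Row $\iota$ is therefore uniform on the sphere.

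It remains to bound the probability of stopping early. Each of $G,G_{r+1},\dots,G_d$ fails with conditional probability at most $e^{-cB}$. Lemma 6 gives the same bound for $\Delta>B/100$. Finally, the first part of the proof shows that $nT_\iota/m$ has the law of $\xi$ in (3), with rank $m$ in dimension $n$. Since $\eta\ge B/\sqrt m$, the condition on the $T_i$ fails at step $j$ with probability at most $2ne^{-B/4}$. A union bound finishes the proof. ∎

## V. PROOF OF THEOREM 2

### A. The basis of order $\infty$

Run $L\le c_0r\log(n/r)$ independent copies of the procedure in parallel, where $c_0$ is a small absolute constant. In particular $L\le n$. Write $z_l$ and $\Delta_l$ for the quantities from the first stage of copy $l$, with $\Delta_l=0$ if no $z_l$ was drawn. Write $x_{l,j}$ for the pattern of its column $j$.

If all copies are complete, then for every row $i$ in cell $\omega$ and every $r<j\le d$,

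$$n\langle b_{l,i},\rho\,b_{l,i}\rangle=z_{l,\omega},\qquad n|\langle b_{l,i},e_j\rangle|^2=x_{l,j,\omega}.$$

Put $\mathbf z=(z_l)_{l\le L}$ and $\mathbf x_j=(x_{l,j})_{l\le L}$. It suffices to prove that

$$\mathbf z\in\operatorname{conv}\{\mathbf x_{r+1},\dots,\mathbf x_d\}.\tag{7}$$

Indeed, if $\mathbf z=\sum_jq_j\mathbf x_j$ is a convex combination, then $\sigma=\sum_jq_je_je_j^*$ has all the required properties.

We prove (7) by bounding halfspace probabilities from below and applying a net, as is customary for random polytopes; see, e.g., [10].

*The total cost of steering.* Put $\Sigma=\sum_l(\Delta_l+1/r)$, and let $c_1>0$ be a small absolute constant, fixed below. For $c_0$ sufficiently small in terms of $c_1$, Lemma 6 and Markov's inequality give

$$\Pr\big(\Sigma>c_1\log(n/r)\big)\le C^Le^{-c_1r\log(n/r)/8}\le e^{-cr\log(n/r)}\le n^{-c}.$$

Condition on first stages at which no copy stopped and for which $\Sigma\le c_1\log(n/r)$.

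*One column and one direction.* Fix a unit vector $\phi=(\phi_l)_{l\le L}$ with every $\phi_l\perp p$. Condition on all choices before column $j$, and suppose that every copy reaches the draw of $y$. Lemma 7 supplies laws $P_l$ and $Q_l$. Put $\mathbf P=\bigotimes_lP_l$, $\mathbf Q=\bigotimes_lQ_l$ and

$$S=\langle\mathbf x_j-\mathbf z,\phi\rangle.$$

Under $\mathbf Q$, the variable $S$ is a sum of independent centered terms, each bounded by $B\sqrt K$. By claim 3 of Lemma 7,

$$v^2:=\mathbb E_{\mathbf Q}S^2\ge ce^{-7\Sigma},\qquad\kappa:=\frac{\mathbb E_{\mathbf Q}S^4}{v^4}\le3+\frac{B^2K}{v^2}\le CB^2Ke^{7\Sigma}.$$

Hölder's inequality gives $\mathbb E_{\mathbf Q}S_+=\frac12\mathbb E_{\mathbf Q}|S|\ge v/(2\sqrt\kappa)$. The Paley–Zygmund inequality then yields

$$\mathbf Q\Big(S\ge\frac v{4\sqrt\kappa}\Big)\ge\frac1{16\kappa}.$$

For $c_1\le1/14$, the threshold $v/(4\sqrt\kappa)$ is at least $1/n$. By Cauchy–Schwarz and claim 2 of Lemma 7, every event $A$ satisfies $\mathbf Q(A)^2\le e^{C\Sigma}\mathbf P(A)$. We now fix $c_1$ so small that

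$$\mathbf P(S\ge1/n)\ge\frac{c\,e^{-C\Sigma}}{B^4K^2}\ge\frac{c\,(r/n)^{1/4}}{\log^{14}n}=:2\delta.$$

The events $G_j$ hold in all copies with probability at least $\frac12$, and in that case $\mathbf x_j$ has law $\mathbf P$. So with conditional probability at least $\delta$, column $j$ has $S\ge1/n$. If some copy does not reach the draw of $y$, then that copy is not complete. Iterating over $j$ gives

$$\Pr\big(\text{all copies are complete and }\langle\mathbf x_j-\mathbf z,\phi\rangle<1/n\text{ for all }j\big)\le e^{-\delta(d-r)}\le e^{-cr\log^7n}.\tag{8}$$

The last step uses $d-r\ge n/(2K)$ and $(n/r)^{3/4}\ge\log^{24}n$.

*All directions.* The vectors $\mathbf x_j-\mathbf z$ lie in $(p^\perp)^L$ and have length at most $B\sqrt{KL}\le n/2$. The unit sphere of this space has an $n^{-2}$-net of cardinality at most

$$n^{3KL}\le e^{Cr\log^5n}.$$

Suppose that all copies are complete and (7) fails. Then some unit vector in $(p^\perp)^L$ has nonpositive inner product with every $\mathbf x_j-\mathbf z$. A nearest net point satisfies the event in (8). By a union bound, this has probability at most $n^{-2}$.

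Proposition 8 shows that all copies are complete with probability at least $1-n^{-2}$. This proves the first part of Theorem 2.

### B. Finite designs

We draw a large sample of bases and correct its moments with a negligible number of further bases. The argument is in the spirit of Seymour and Zaslavsky [11].

Let $\psi(b)$ be the list of real tensor powers of $b\in\mathbb C^n\cong\mathbb R^{2n}$ of orders at most $2t$, minus their spherical averages. For a unitary $U$ with columns $b_i$, put $\Psi(U)=\frac1n\sum_i\psi(b_i)$. A list of bases is a $t$-design exactly when its values of $\Psi$ sum to zero.

Let $\mathcal W$ be the span of the range of $\Psi$. The group $U(n)$ acts on $\mathcal W$ by isometries, with $\Psi(gU)=g\Psi(U)$. Every orbit in $\mathcal W$ has Haar average zero.

The images of the differentials of $\Psi$ span $\mathcal W$. Indeed, a functional annihilating them is constant along $\Psi$, since $U(n)$ is connected, and that constant must be zero. Put $M=\dim\mathcal W$. By the implicit function theorem, the sums of $M$ values of $\Psi$ cover a ball in $\mathcal W$, with some center $v_0$ and radius $\varrho>0$.

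Independent Haar elements $g_1,\dots,g_k$ satisfy $\mathbb E\|\sum_sg_sv_0\|^2=k\|v_0\|^2$. So some choice has $\|\sum_sg_sv_0\|\le\sqrt k\|v_0\|$. Adding the $k$ rotated balls, we see that for large $k$ the sums of $kM$ values of $\Psi$ cover the ball of radius $k\varrho/2$ about zero.

Now draw $N$ independent copies of the basis from Section IV. By Proposition 8, their values of $\Psi$ are centered, so their sum is $O(\sqrt N)$ in probability. With probability tending to one, it can be cancelled exactly by appending $M\lceil N^{2/3}\rceil$ bases. This produces a $t$-design with basis structure.

Let $L$ be the largest integer allowed in Section V-A. The fraction of $L$-tuples from the sample that admit a matrix $\sigma$ converges in probability, as $N\to\infty$, to the probability bounded there. The appended bases affect a fraction $O(LN^{-1/3})$ of all tuples. For large $N$, some realization therefore satisfies the claim, after $c$ is decreased by an amount independent of $t$. Smaller values of $L$ follow by discarding bases. ∎

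## VI. PROOF OF THEOREM 3

We use the golfing scheme of Gross [12], with truncation as in [5]. Huang and Li [6] saved a logarithm for coded diffraction patterns by shrinking their batches as the residual decreases. Our variant of that idea processes one basis at a time with a variable step size.

Let $\Pi$ project onto the range of $X$, and let $\|\cdot\|$ denote the operator norm. For hermitian $Z$, put

$$Z_\perp=(\mathbb I-\Pi)Z(\mathbb I-\Pi),\qquad Z_T=Z-Z_\perp.$$

Let $T$ be the range of $Z\mapsto Z_T$. We have

$$\|Z_T\|_F^2\le2\operatorname{tr}(\Pi Z^2)\le2r\|Z\|^2.\tag{9}$$

### A. One basis

For hermitian $R$, put $\tilde R=R-\frac{\operatorname{tr}R}n\mathbb I$ and $W_i=(n+1)\langle b_i,\tilde Rb_i\rangle$. For $k\le3$, a uniformly chosen basis vector $b$ has $\mathbb E(bb^*)^{\otimes k}$ equal to the normalized projector onto the symmetric subspace. Therefore

$$\mathbb E\sum_iW_ib_ib_i^*=\tilde R,\qquad\mathbb E\sum_iW_i^2b_ib_i^*=\frac{n+1}{n+2}\big(\|\tilde R\|_F^2\,\mathbb I+2\tilde R^2\big)\preceq3\|R\|_F^2\,\mathbb I.$$

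Define

$$H(R)=\frac{\operatorname{tr}R}n\mathbb I+\sum_iW_i\,\mathbf 1\big\{|W_i|\le160\sqrt r\|R\|_F\big\}\,b_ib_i^*.$$

This matrix lies in the span of the measured projectors. Every discarded coefficient has modulus at most $W_i^2/(160\sqrt r\|R\|_F)$. Using this and the orthogonality of the $b_i$, we get

$$\|\mathbb EH(R)-R\|\le\frac{3\|R\|_F}{160\sqrt r},\qquad\|H(R)\|\le161\sqrt r\|R\|_F,\qquad\mathbb EH(R)^2\preceq8\|R\|_F^2\,\mathbb I.\tag{10}$$

### B. The certificate

Put $u=\log(8n^3/\delta)$, $a=10^{-4}$ and $L=\lceil12ru/a\rceil\le13ru/a$. It suffices to treat this $L$, since further bases only shrink the feasible set.

Fix $E\in T$ with $\|E\|_F\le\sqrt r$. Starting from $Y_0=0$, define

$$R_l=E-(Y_l)_T,\qquad s_l=\frac{u\|R_l\|_F}{\sqrt r},\qquad\lambda_l=\frac a{r\max(1,s_l)},\qquad Y_{l+1}=Y_l+\lambda_lH_{l+1}(R_l).$$

Here $H_{l+1}$ uses basis number $l+1$. Write $\mathbb E_l$ for expectation given the first $l$ bases. By (9) and (10),

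$$\mathbb E_l\|R_{l+1}\|_F^2\le\big(1-\tfrac32\lambda_l+16r\lambda_l^2\big)\|R_l\|_F^2\le(1-\lambda_l)\|R_l\|_F^2.$$

Since $r\lambda_ls_l=a\min(s_l,1)$, the increment $\Gamma=s_{l+1}-s_l$ satisfies

$$\mathbb E_l\Gamma\le-\tfrac12\lambda_ls_l,\qquad\mathbb E_l\Gamma^2\le16r\lambda_l^2s_l^2\le\tfrac14\lambda_ls_l,\qquad|\Gamma|\le230a\le1.$$

Now use $e^\Gamma\le1+\Gamma+\Gamma^2$ and $\min(s,1)e^s\ge e^s-1$ to obtain

$$\mathbb E_l\big(e^{s_{l+1}}-1\big)\le\Big(1-\frac a{4r}\Big)\big(e^{s_l}-1\big).$$

As $s_0\le u$, this gives $\mathbb Es_L\le e^{-2u}$. By Markov's inequality, $\|R_L\|_F\le\sqrt re^{-u}\le1/(8n^2)$ with probability at least $1-e^{-u}$.

Next, we always have $\lambda_l\|R_l\|_F\le a/(u\sqrt r)$ and $(R_l)_\perp=0$. By (10), the conditional means of the increments contribute at most $39/160<\frac14$ to $\|(Y_L)_\perp\|$.

The centered increments form a hermitian martingale. They have norm at most $322a/u$, and their predictable quadratic variation is at most $(104a/u)\mathbb I$. For increments bounded by $b$ and variation bounded by $v\mathbb I$, the matrix Freedman inequality [13] bounds the probability that the martingale has norm at least $s$ by

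$$2n\exp\Big(-\frac{s^2/2}{v+bs/3}\Big).$$

At $s=\frac14$, this is at most $2ne^{-u}$. Hence, with probability at least $1-3ne^{-u}$, the matrix $Y=Y_L$ lies in the span of the measured projectors and satisfies

$$\|Y_T-E\|_F\le\frac1{8n^2},\qquad\|Y_\perp\|\le\frac12.\tag{11}$$

### C. Uniqueness

Apply (11) to $E=\operatorname{sgn}X$ and to each member of an orthonormal basis of $T$. These are at most $n^2+1$ matrices, so all certificates exist with probability at least $1-\delta$.

Let $Z$ be hermitian with vanishing data. Then $\operatorname{tr}(YZ)=0$ for every certificate, so each of these matrices $E$ satisfies

$$|\operatorname{tr}(EZ)|\le\frac{\|Z_T\|_F}{8n^2}+\frac12\|Z_\perp\|_*.$$

Summing squares over the orthonormal basis gives $\|Z_T\|_F\le n\|Z_\perp\|_*$. The subgradient inequality for the nuclear norm now yields

$$\|X+Z\|_*\ge\|X\|_*+\operatorname{tr}(Z\operatorname{sgn}X)+\|Z_\perp\|_*\ge\|X\|_*+\Big(\frac12-\frac1{8n}\Big)\|Z_\perp\|_*.$$

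The last term is positive unless $Z_\perp=0$, and in that case $Z=0$. ∎
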